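# Particle trajectories in a periodic potential: fractional noise generically produces directed motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Briane, Kervrann and Vimond (2017) model each coordinate of an intracellular trajectory by a stochastic differential equation with Lipschitz drift and fractional noise of Hurst index $\mathfrak h$, and classify the trajectory with a three-decision test. They analyse the drift and the fractional noise separately. We ask what the test decides when both are present and the drift derives from a periodic potential, so that the mean force is zero. For every $\mathfrak h\neq1/2$, we prove that the particle has a non-zero asymptotic velocity for a set of such forces which is open and dense in the uniform norm. There is no restriction on their amplitude. The test then decides superdiffusion with probability tending to one, even when the noise is subdiffusive. For the force $\varepsilon(\cos x+\cos2x)$ with $\varepsilon>0$ small, we prove that the velocity has the sign of $\mathfrak h-1/2$. When a non-zero periodic force gives zero velocity, the mean square displacement is of order $t^{\max(1,2\mathfrak h)}$.

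## 1 Introduction

A molecule moving in a cell is subject to random agitation and to forces exerted by the surrounding structures. In a crowded medium, the agitation is often represented by a fractional Brownian motion with $\mathfrak h<1/2$. A regular array of obstacles or binding sites is naturally represented by a periodic potential. Each mechanism, taken alone, slows the particle down compared with free diffusion. Fast and directed motion is usually attributed to molecular motors.

These behaviours are distinguished by the mean square displacement $\mathrm{MSD}(t)=\mathbb E\|X_t-X_0\|^2$. Its growth is sublinear for a subdiffusion and superlinear for a superdiffusion.

**1.1 The problem.** Briane, Kervrann and Vimond (2017) consider the model
$$dX^i_t=\mu_i(X^i_t)\,dt+\sigma\,dB^{\mathfrak h,i}_t,\qquad i=1,2,\tag{1.1}$$
with Lipschitz drifts and independent fractional Brownian motions. From observations at times $j\Delta$, they compute
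$$T_n=\frac{\max_{j\le n}\|X_{j\Delta}-X_0\|}{\sqrt{n\Delta\,\hat\sigma_n^2}},\qquad \hat\sigma_n^2=\frac1{2n\Delta}\sum_{j=1}^n\|X_{j\Delta}-X_{(j-1)\Delta}\|^2 .$$
Their test decides subdiffusion if $T_n$ is below its Brownian quantile of order $\alpha/2$, and superdiffusion if it is above that of order $1-\alpha/2$. They prove consistency against fractional Brownian motion, where $\mu=0$, and against constant and linear restoring drifts, where $\mathfrak h=1/2$. In particular, $T_n\to0$ in probability if $\mu=0$ and $\mathfrak h<1/2$.

Does this verdict persist when the same particle is placed in a periodic potential?

The physics of ratchets suggests that it may not. The heuristic known as Curie's principle predicts a current whenever neither symmetry nor thermal equilibrium forbids one (Reimann, 2002). Millonas and Dykman (1994) compute such currents asymptotically for weak Gaussian noise with a short correlation time. The work closest to ours is that of Ai, He and Zhong (2010). They simulate a fractional equation in an asymmetric potential and observe opposite currents for $\mathfrak h<1/2$ and $\mathfrak h>1/2$. We know of no proof that such a current exists. The process is not Markovian, so the usual computation from a stationary Fokker–Planck equation is unavailable.

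In a related direction, Hairer and Li (2022) show that noise with $1/3<\mathfrak h<1/2$ can generate ordinary diffusion. Their environment is a fast Markov process independent of the noise, whereas ours is static and acts through the position of the particle.

**1.2 Our contribution.** We first prove that a weak two-harmonic potential produces a current, and that this current reverses exactly at $\mathfrak h=1/2$. We then prove our main result, a form of Curie's principle: for every $\mathfrak h\ne1/2$, a generic periodic potential of arbitrary amplitude produces a current. Finally, we determine the order of the MSD for all the remaining periodic drifts. It follows that no non-zero periodic drift preserves subdiffusion.

Section 2 describes the model and Section 3 states the results. Section 4 applies them to the test. All proofs are in the appendix.

## 2 Diffusion models in a periodic potential

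The coordinates of (1.1) do not interact, so we study one of them:
$$X_t=\int_0^t\mu(X_s)\,ds+B_t,\qquad \mathbb E(B_t-B_s)^2=|t-s|^{2\mathfrak h}.\tag{2.1}$$

**Assumption 1.** The drift $\mu$ is Lipschitz and $2\pi$-periodic, and $\mathfrak h\in(0,1)\setminus\{1/2\}$.

This assumption holds throughout, and we set $\gamma=\max(\mathfrak h,1/2)$. We denote by $\mathcal L_0$ the space of such drifts with $\int_0^{2\pi}\mu=0$, equipped with the uniform norm. These are the forces which derive from a periodic potential.

**Remark 2.1.** Any period and any $\sigma>0$ reduce to (2.1) by rescaling space and time. Changing the starting point changes the displacement by at most one period, see (A.1).

**Proposition 1.** *There is a number $v(\mu)$ such that, for $t\ge1$,*
$$|\mathbb EX_t-v(\mu)t|\le2\pi,\qquad \operatorname{Var}X_t\le Ct^{2\gamma}.$$
*The map $v$ is continuous for the uniform norm.*

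The proof is in Appendix A.2. Thus $X_t/t\to v(\mu)$ in $L^2$, and we call $v(\mu)$ the velocity. It vanishes by symmetry when $\mu$ is odd. In the excluded case $\mathfrak h=1/2$, it vanishes on all of $\mathcal L_0$, because the process on the circle is then reversible.

## 3 Directed motion without a mean force

**3.1 Weak potentials.** Let $f(x)=\cos x+\cos2x$ and $\beta=2\mathfrak h$. Define
$$P(y)=2^{\beta+1}+2(y+2)^\beta-(y+4)^\beta,\qquad Q(y)=2+2(y+1)^\beta-y^\beta,$$
$$\kappa_{\mathfrak h}=\int_0^\infty te^{-t^\beta/2}\,dt\,\int_0^\infty\big(P(y)^{-2/\beta}-Q(y)^{-2/\beta}\big)\,dy .\tag{3.1}$$

**Theorem 3.1.** *As $\varepsilon\to0$, we have $v(\varepsilon f)=\kappa_{\mathfrak h}\varepsilon^3+O(\varepsilon^4)$. Moreover, $\kappa_{\mathfrak h}<0$ for every $\mathfrak h<1/2$ and $\kappa_{\mathfrak h}>0$ for every $\mathfrak h>1/2$.*

The proof is in Appendix A.3.

**3.2 Potentials of arbitrary amplitude.** An expansion around $\mu=0$ says nothing about a strong potential. On a short spatial scale, however, every bounded force is weak compared with the noise. We therefore superimpose a finely corrugated copy of $f$ on the potential, and compare the two signs of the corrugation.

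**Proposition 2.** *Let $\mu$ be a real trigonometric polynomial, let $\delta>0$ and put $f_N(x)=\delta f(Nx)$. There is $c>0$ such that, for all large integers $N$,*
$$\operatorname{sign}(\mathfrak h-\tfrac12)\,\big(v(\mu+f_N)-v(\mu-f_N)\big)\ge c\,N^{2-2/\mathfrak h}.$$

**Theorem 3.2.** *For every $\mathfrak h\ne1/2$, the set $\{\mu\in\mathcal L_0:\ v(\mu)\ne0\}$ is open and dense in $\mathcal L_0$.*

Both statements are proved in Appendix A.4. The argument requires no mixing estimate. The flow preserves order, which bounds the influence of a short time window on the final position uniformly in the length of the trajectory.

**3.3 Potentials with zero velocity.** The exceptional set in Theorem 3.2 contains all symmetric potentials. Subdiffusion is lost there too.

**Theorem 3.3.** *Suppose that $\mu$ is not identically zero.*

1. *For every $\lambda>0$, $\ \liminf_{t\to\infty}\mathbb P(|X_t|>\lambda\sqrt t)>0$.*
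2. *If $v(\mu)=0$, there are $c,C>0$ such that $ct^{2\gamma}\le\mathbb EX_t^2\le Ct^{2\gamma}$ for large $t$.*

The proof is in Appendix A.5. Table 1 summarizes the resulting classification.

| Periodic drift | MSD for $\mathfrak h<1/2$ | MSD for $\mathfrak h>1/2$ |
|---|---|---|
| $\mu=0$ | $t^{2\mathfrak h}$ | $t^{2\mathfrak h}$ |
| $\mu\ne0$, $v(\mu)=0$ | $t$ | $t^{2\mathfrak h}$ |
| $v(\mu)\neq0$ (generic in $\mathcal L_0$) | $t^2$ | $t^2$ |

*Table 1: Order of the mean square displacement as $t\to\infty$.*

## 4 Asymptotic behaviour of the three-decision test

We fix $\Delta$ and the level $\alpha\in(0,1)$, and let $n\to\infty$.

**Proposition 3.** *Consider (1.1) with $\mathfrak h\ne1/2$ and periodic Lipschitz drifts.*

- *If one coordinate has a non-zero velocity, the test decides superdiffusion with probability tending to one. By Theorem 3.2, this is the generic case among drifts of mean zero and given period.*
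- *If $(\mu_1,\mu_2)\neq(0,0)$, the probability of deciding superdiffusion has a positive lower limit.*

The proof is in Appendix A.6. Among periodic drifts with $\mathfrak h<1/2$, the verdict of subdiffusion is therefore asymptotically certain only when the drift is zero.

## 5 Discussion

In the generic case the test is correct according to the MSD criterion, since the motion is ballistic. Within model (1.1), however, this verdict implies neither a mean force nor a persistent noise. There is no conflict with thermodynamics. For $\mathfrak h\ne1/2$, the model combines correlated noise with instantaneous friction, so it does not describe thermal equilibrium. The generalized Langevin equation does, and its ratchets need external forcing (Goychuk, 2010).

Our results have three restrictions. Density is proved for the uniform norm on the force, not for smoother norms. The direction of the current is determined only for the weak potentials of Theorem 3.1. Finally, the proofs use the order of the real line, so they cover (1.1) but not drifts which couple the coordinates.

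## A Proofs

### A.1 Preliminaries

We take $B$ to be defined on the whole real line. The positive constants $c,C$ may change from line to line.

**Order.** Let $b(t,x)$ be a bounded drift, piecewise continuous in $t$, and $2\pi$-periodic and uniformly Lipschitz in $x$. The equation for $X-B$ is an ordinary differential equation. The flow $\varphi_I$ of $X$ over an interval $I$ depends only on the increments of $B$ within $I$. It is increasing and Lipschitz in $x$, non-decreasing in $b$, and satisfies $\varphi_I(x+2\pi)=\varphi_I(x)+2\pi$.

Put $A_I=\varphi_I(0)$. As in Poincaré's construction of the rotation number, these properties give
$$|\varphi_I(x)-x-A_I|\le2\pi,\qquad \Big|A_I-\sum_{j=1}^mA_{I_j}\Big|\le2\pi(m-1)\tag{A.1}$$
for every partition of $I$ into $m$ intervals.

**Gaussian shifts.** If $w(0)=0$ and $w'\in C_c^\infty(\mathbb R)$, then $w$ belongs to the Cameron–Martin space of $B$, with
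$$\|w\|^2=C_{\mathfrak h}\int|\widehat{w'}(\xi)|^2|\xi|^{2\mathfrak h-1}\,d\xi .\tag{A.2}$$
We may then write $B=B^\perp+\zeta w$, where $\zeta\sim\mathcal N(0,\|w\|^{-2})$ is independent of $B^\perp$.

Fix a smooth function $\psi$ supported in $[0,1]$, with $0\le\psi\le1$ and $\int\psi=1/2$. Suppose that $|R|\le1$ and that $R$ depends only on the increments of $B$ within $(-\infty,s]$ and within $[s+t,\infty)$. Then
$$\big|\mathbb E\big[Re^{iK(B_{s+t}-B_s)}\big]\big|\le\exp(-cK^2t^{2\mathfrak h}).\tag{A.3}$$
Indeed, we may assume $s=0$ and $t=1$ by scaling. With $w'=\psi$, the variable $R$ is a function of $B^\perp$, and we integrate over $\zeta$. This is the local nondeterminism of Pitt (1978).

**An expansion.** Let $X$ solve the equation on $[0,S]$ with a drift which is a finite sum
$$b(s,x)=\sum_\ell b_\ell(s)e^{im_\ell x},$$
where $m_\ell\in\mathbb Z$ and the $b_\ell$ are deterministic. Set $e_0(x)=x$ and $e_k(x)=e^{ikx}/(ik)$ for $k\ne0$.

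Given $k$ and indices $\ell_1,\dots,\ell_n$, put $K_0=k$ and $K_j=K_{j-1}+m_{\ell_j}$. Given times $S=s_0>s_1>\dots>s_n>s_{n+1}=0$, we say that $\ell_j$ is *inserted* at $s_j$. We call $[s_{j+1},s_j]$ the $j$th *gap*. It has length $t_j$ and *frequency* $K_j$.

**Lemma A.1.** *Let $X_0$ be integrable and $|\rho|\le1$. Suppose that $X_0$ and $\rho$ depend only on the increments of $B$ before $0$ and after $S$. For every $M\geq1$,*
$$\mathbb E[\rho\, e_k(X_S)]=\mathbb E[\rho\, e_k(X_0+B_S)]+\sum_{n=1}^M\sum_{\ell_1,\dots,\ell_n}\prod_{j=1}^{n-1}(iK_j)\int\prod_{j=1}^nb_{\ell_j}(s_j)\,\mathbb E[\rho\,\Phi]\,ds_1\cdots ds_n,\tag{A.4}$$
*where*
$$\Phi=\exp\Big(i\sum_{j<n}K_j(B_{s_j}-B_{s_{j+1}})+iK_nZ\Big),\qquad Z=\begin{cases}X_0+B_{s_n}&\text{if }n<M,\\ X_{s_M}&\text{if }n=M.\end{cases}$$
*Moreover, with $c=c(\mathfrak h,M)$,*
$$|\mathbb E[\rho\,\Phi]|\le\exp\Big(-2c\sum_jK_j^2t_j^{2\mathfrak h}\Big),\tag{A.5}$$
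*where the sum runs over $j\le n$ if $n<M$, and over $j<M$ if $n=M$. Finally, for $S\le1$,*
$$\sum_{k\in\mathbb Z}\sum_{\ell_1,\dots,\ell_n}\prod_{j=1}^{n-1}|K_j|\int\exp\Big(-c\sum_{j<n}K_j^2t_j^{2\mathfrak h}\Big)ds\le CS^{n(1-\mathfrak h)},\tag{A.6}$$
*where $C$ depends only on $\mathfrak h$, $M$ and the number of indices $\ell$.*

*Proof.* The map $u\mapsto X_u+B_s-B_u$ has derivative $b(u,X_u)$. Hence
$$e_K(X_s)=e_K(X_0+B_s)+\int_0^se^{iK(B_s-B_u)}e^{iKX_u}b(u,X_u)\,du .$$
The same identity holds for $e^{iKx}$, with a factor $iK$ in front of the integral. Iteration gives (A.4).

For (A.5), apply (A.3) to the gap which maximizes $K_j^2t_j^{2\mathfrak h}$ in the stated range. For (A.6), use
$$|K|e^{-cK^2t^{2\mathfrak h}}\le Ct^{-\mathfrak h},\qquad \sum_ke^{-ck^2t^{2\mathfrak h}}\le Ct^{-\mathfrak h}\qquad(t\le1),$$
and integrate $t_0,\dots,t_{n-1}$ over $[0,S]$. ∎

### A.2 Proof of Proposition 1: existence of the velocity

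By (A.1) and stationarity of the increments, the locally bounded function $t\mapsto\mathbb EX_t$ is additive up to $2\pi$. Therefore $v=\lim\mathbb EX_t/t$ exists. Dividing $|\mathbb EX_{mt}-m\mathbb EX_t|\le2\pi m$ by $m$ and letting $m\to\infty$ gives the first bound. By Gronwall's lemma, $\mathbb EX_t$ is continuous in $\mu$. Hence $v$ is a uniform limit of continuous maps.

For the variance we use two published results.

- The correlation between a linear functional of the increments in $[0,1]$ and one of the increments in $[k,k+1]$ is at most $Ck^{2\mathfrak h-2}$ (Norros and Saksman, 2009, Theorem 4).
- For jointly Gaussian families, the maximal correlation of square-integrable functionals equals that of linear functionals (Kolmogorov and Rozanov, 1960).

Consider $m$ variables bounded by $1$, depending respectively on the increments in $m$ consecutive intervals of equal length. By these results and self-similarity, their sum has standard deviation at most $Cm^\gamma$, whatever that length.

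For $L=1,2,4,\dots$, put $A^L=\sum_jA_{[jL,(j+1)L]\cap[0,t]}$. Then $A^L=X_t$ when $L\ge t$. The difference $A^1-B_t$ is a sum of $\lceil t\rceil$ block variables bounded by $\|\mu\|_\infty$. For $L<t$, the difference $A^{2L}-A^L$ is a sum of at most $t/L$ block variables bounded by $2\pi$. Thus
$$(\operatorname{Var}X_t)^{1/2}\le t^{\mathfrak h}+Ct^\gamma+C\sum_L(t/L)^\gamma\le Ct^\gamma.\qquad∎$$

### A.3 Proof of Theorem 3.1: the current in a weak potential

**The cubic term.** Apply Lemma A.1 with $b=\varepsilon f$, $X_0=0$, $k=0$, $\rho=1$ and $M=4$, and let $S\to\infty$. The frequencies of $b$ are $\pm1,\pm2$, each with coefficient $\varepsilon/2$. A term vanishes unless $K_1,\dots,K_{n-1}\neq0$.

By (A.5), the terms with $n=4$ sum to $O(\varepsilon^4S)$. Those with $n\le3$ and $K_n\ne0$ remain bounded as $S\to\infty$. Those with $n=2$ and $K_2=0$ are odd in $K_1$ and cancel. For $n=3$ and $K_3=0$, the pair $(K_1,K_2)$ ranges over
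$$\mathcal Q=\{\pm(1,2),\ \pm(2,1),\ \pm(1,-1)\}.$$
Dividing by $S$, we obtain $v(\varepsilon f)=\kappa\varepsilon^3+O(\varepsilon^4)$, with
$$\kappa=-\frac18\sum_{(p,q)\in\mathcal Q}pq\,I(p,q)=\frac14I(1,-1)-I(1,2).\tag{A.7}$$
Here $I(p,q)=\int_0^\infty\!\int_0^\infty e^{-V/2}\,ds\,dt$, and
$$V=\operatorname{Var}\big(p(B_{s+t}-B_t)+qB_t\big)=p(p-q)s^\beta+q(q-p)t^\beta+pq(s+t)^\beta .$$

In $I(1,2)$, substitute $s=yt$, which gives $V=t^\beta Q(y)$. The integral $I(1,-1)$ is twice its part over $s>t$. There, substitute $t=2u$ and $s=(y+2)u$, with Jacobian $2u$, which gives $V=u^\beta P(y)$. This shows that $P,Q>0$ and that $\kappa=\kappa_{\mathfrak h}$.

**The sign.** Let $\Theta=Q-P$. Then $\Theta(0)=(2^\beta-2)^2>0$ and
$$\Theta'(y)=\beta(\beta-1)\Big(\int_0^4(y+u)^{\beta-2}du-2\int_1^2(y+u)^{\beta-2}du\Big).$$
The bracket is positive, since the integrand is positive and decreasing. If $\beta>1$, it follows that $Q>P$, so $\kappa_{\mathfrak h}>0$.

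Let $\beta<1$. Then $\Theta$ decreases to $2-2^{\beta+1}<0$ and changes sign at a single point $y_0$. By convexity,
$$P^{-2/\beta}-Q^{-2/\beta}\le\tfrac2\beta\,\Theta\,P^{-1-2/\beta}.$$
With $z=2/(y+4)\le1/2$, we have $P(y)=(y+4)^\beta\big(2z^\beta+2(1-z)^\beta-1\big)$, and the last factor decreases in $y$. Hence $P^{-1-2/\beta}=(y+4)^{-2-\beta}\omega(y)$, with $\omega$ positive and increasing.

Since $\Theta(y)\omega(y)\le\Theta(y)\omega(y_0)$, it suffices to show that $\int_0^\infty\Theta(y)(y+4)^{-2-\beta}dy<0$. For $0\le a<4$,
$$\int_0^\infty\frac{(y+a)^\beta}{(y+4)^{2+\beta}}\,dy=\frac{1-(a/4)^{1+\beta}}{(4-a)(1+\beta)},$$
and the integral equals $1/4$ for $a=4$. Consequently
$$(1+\beta)\int_0^\infty\frac{\Theta(y)}{(y+4)^{2+\beta}}\,dy=\frac\beta4-\frac{1-4^{-\beta}}3 .$$
The right-hand side is strictly convex in $\beta$ and vanishes at $0$ and $1$. It is therefore negative on $(0,1)$. ∎

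### A.4 Proofs of Proposition 2 and Theorem 3.2: generic potentials

We first bound the response to a constant force. It is essential that the bound does not involve the Lipschitz constant of the drift.

**Lemma A.2.** *For $0\le F\le1$, we have $v(\mu+F)-v(\mu)\ge cF$, where $c>0$ depends only on $\mathfrak h$ and on an upper bound for $\|\mu\|_\infty$.*

*Proof.* Let $Z_j$ be the position at time $m$ when the drift is $\mu+F$ on $[0,j]$ and $\mu$ on $[j,m]$. Fix $j<m$ and write $B=B^\perp+\zeta w$, with $w'=\psi(\cdot-j)$. Let $G(z)$ be the value of $Z_j$ when the driving path is $B^\perp+zw$. By monotonicity in the drift, $G$ is non-decreasing and $Z_{j+1}\ge G(\zeta+F)$, while $Z_j=G(\zeta)$.

Fix $R\geq2\|\mu\|_\infty+4\pi+1$. At time $j+1$, the positions corresponding to $z=\pm R$ differ by at least $R-2\|\mu\|_\infty$. By (A.1), $G(R)-G(-R)\ge1$. Let $c$ be the minimum of the density of $\zeta$ on $[-R-1,R]$. Then
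$$\mathbb E[Z_{j+1}-Z_j\mid B^\perp]\ge\int\mathbb P(z-F\le\zeta\le z)\,dG(z)\ge cF .$$
Sum over $j$, divide by $m$ and let $m\to\infty$. ∎

The next lemma shows that a constant force compensates the effect of changing the sign of the corrugation.

**Lemma A.3.** *In the setting of Proposition 2, put $\theta=N^{1-1/\mathfrak h}$, $\eta=\kappa_{\mathfrak h}\delta^3\theta^2$ and $g=f_N-\eta$. Then*
$$v(\mu+g)-v(\mu-g)=o(\theta^2)\qquad\text{as }N\to\infty.$$

*Proof.* Constants may depend on $\mu,\delta,\mathfrak h$, but not on $N$, which is taken large. Set
$$\nu=\min(1,1/\mathfrak h-1),\qquad\tau=N^{-\nu/5},\qquad\Lambda=(\log N)^{1/\mathfrak h},\qquad r=\Lambda N^{-1/\mathfrak h}.$$
Then $Nr=\Lambda\theta\to0$ and $r/\tau\to0$. Each of $\theta$, $N^{-1}$ and $N^{-(1-\gamma)/\mathfrak h}$ is at most $N^{-\nu}$.

We call a quantity *negligible* if it is $O(\Lambda^3\tau^{-3}N^{-\nu}\theta^2)$. A negligible quantity is $o(\tau\theta^2)$.

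**Step 1: reduction to one window.** We use Lindeberg's replacement scheme. Let $Z_j$ be the position at time $m\tau$ when the drift is $\mu+g$ before $j\tau$ and $\mu-g$ afterwards. It suffices to prove that $\mathbb E(Z_{j+1}-Z_j)$ is negligible, uniformly in $m$ and $1\le j\le m-2$. Indeed, the two remaining differences are bounded by (A.1), so we may sum, divide by $m\tau$ and let $m\to\infty$.

Translate $[(j-1)\tau,(j+2)\tau]$ to $[0,S]$, where $S=3\tau$. On this window the two processes $X^\pm$ start from a common point $X_0$ and have drifts $\mu+\chi^\pm(s)g$. The function $\chi^\pm$ equals $1$, $\pm1$ and $-1$ on the three successive thirds.

After the window, both processes are transported by the same flow $\Psi$, which depends only on later increments. Since $\Psi$ is increasing and commutes with translation by $2\pi$,
$$\Psi=\text{const}+\sum_{k\in\mathbb Z}\rho_ke_k,\qquad\rho_k=\frac1{2\pi}\int_0^{2\pi}e^{-ikx}\,d\Psi(x),\qquad|\rho_k|\le1 .$$
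For fixed $N$ and $m$, the map $\Psi$ has a deterministic Lipschitz bound, so the series converges uniformly at a deterministic rate. Hence
$$\mathbb E(Z_{j+1}-Z_j)=\sum_k\mathbb E\big[\rho_k\big(e_k(X^+_S)-e_k(X_S^-)\big)\big].\tag{A.8}$$

Fix $M$, depending only on $\mathfrak h$, such that $\tau^{(M-3)(1-\mathfrak h)}\le\theta^3$. Expand both parts of (A.8) by Lemma A.1. The terms of order zero cancel. There are three types of insertion: a Fourier mode of $\mu$, a mode of $\chi^\pm f_N$, and the constant $-\chi^\pm\eta$. The number of modes and the sizes of their coefficients are bounded independently of $N$.

**Step 2: truncation.** By (A.5) and (A.6), the terms with $n=M$, and those with at least $M-3$ insertions from $\mu$, sum to $O(\theta^3)$. We discard them.

In the other terms, consider the region where some gap satisfies $K_j^2t_j^{2\mathfrak h}\ge(\log N)^2/4$. Half of the exponent in (A.5) gives a factor $e^{-c(\log N)^2}$, and the other half is summed by (A.6). Any part of this region therefore makes a negligible contribution. We use this fact twice.

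First, suppose that $\operatorname{dist}(k,N\mathbb Z)>1/\tau$. Each insertion changes the frequency modulo $N$ by a bounded amount, so all $|K_j|\ge1/(2\tau)$. The longest gap then satisfies $K_j^2t_j^{2\mathfrak h}\ge c\tau^{2\mathfrak h-2}$. We discard these values of $k$. In the remaining terms, every gap is either *slow*, with $|K_j|\le2/\tau$, or *fast*, with $|K_j|\ge N/2$.

Second, we discard the region where some fast gap is longer than $r$.

Since $Mr<\tau$, each remaining term has a slow gap. Hence all its frequencies are $O(N)$, and only $O(1/\tau)$ values of $k$ occur.

**Step 3: the terms which do not cancel.** Consider the terms with $a$ fast gaps and $a'$ constant insertions. Bound $|\mathbb E[\rho_k\Phi]|$ by $1$, and the product of frequencies by $\prod_{j=0}^n\max(1,|K_j|)$. Use as integration variables the lengths of all gaps except one slow gap.

Each fast gap then contributes $O(Nr)$, each integrated slow gap contributes $O(1)$, and the omitted gap contributes $O(1/\tau)$. After summation over $k$, the total is at most
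$$C\tau^{-2}(\Lambda\theta)^a\theta^{2a'}.\tag{A.9}$$
This is negligible if $a+2a'\ge3$.

Next consider the region where a fast gap contains $\tau$ or $2\tau$. There is a slow gap on each side of it. Omit the earlier one from the integration variables. Given the other lengths, the length of the later one is confined to an interval of size $r$. We thus gain a factor $Cr/\tau$ in (A.9). As $a\ge1$, the contribution is $O(\tau^{-3}\Lambda^2\theta^2/N)$, which is negligible.

We are left with $a+2a'\le2$ and no fast gap containing $\tau$ or $2\tau$. The integrands for $X^+$ and $X^-$ coincide unless the middle third contains an odd number of insertions from $g$.

Every insertion from $f_N$ borders a fast gap, and every passage between a slow and a fast gap is an insertion from $f_N$. A maximal run of fast gaps lies entirely inside or entirely outside the middle third. Inside it, a run of one gap carries two insertions from $f_N$, and a run of two gaps carries two or three. Only the following terms therefore survive:

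- **(i)** There is one constant insertion, located in the middle third.
- **(ii)** There are three consecutive insertions from $f_N$ in the middle third. They produce frequencies $K,\ K+Np,\ K+Nq,\ K$, with $|K|\le2/\tau$ and $(p,q)\in\mathcal Q$.

In both cases $|k|\le1/\tau$, and all other insertions come from $\mu$.

**Step 4: cancellation between (i) and (ii).** Fix $k$ and the $n_0\le M-4$ insertions from $\mu$, together with their times. Choose one of the gaps that they determine. Let $K$ be its frequency and $J$ its intersection with $[\tau,2\tau]$.

Placing either (i) or (ii) in $J$ contributes $2\,\mathbb E[R\,(\Xi_J-\eta|J|)]$ in total. The common factor $R$ is the product of $\rho_k$, a factor of modulus one, $n_0$ Fourier coefficients of $\mu$ and $n_0$ slow frequencies. Thus $|R|\le C\tau^{-n_0}$. The variable $\Xi_J$ is
$$\Xi_J=-\frac{\delta^3}8\sum_{(p,q)\in\mathcal Q}(K+Np)(K+Nq)\iiint e^{iNU_{p,q}(s,u,u')}\,du\,du'\,ds,$$
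where
$$U_{p,q}(s,u,u')=p(B_s-B_{s-u})+q(B_{s-u}-B_{s-u-u'}).$$
The integral runs over $u,u'\in[0,r]$ and $[s-u-u',s]\subset J$.

The times of the insertions from $\mu$ range over a set of volume at most $(3\tau)^{n_0}$, and there are $O(1/\tau)$ values of $k$. It is therefore enough to prove that, uniformly in $J$ and $K$,
$$\mathbb E\big|\Xi_J-\eta|J|\big|\le C\Lambda^3N^{-\nu}\theta^2.\tag{A.10}$$

In $\Xi_J$, replace $K$ by $0$ and the constraint $[s-u-u',s]\subset J$ by $s\in J$. The error is $O(Nr^2+N^2r^3)=O(\Lambda^2\theta^2/N)$. By self-similarity, the resulting variable has the law of
$$\delta^3\theta^2N^{-1/\mathfrak h}\int_0^{|J|N^{1/\mathfrak h}}\xi(s)\,ds,\qquad \xi(s)=-\frac18\sum_{(p,q)\in\mathcal Q}pq\iint_{[0,\Lambda]^2}e^{iU_{p,q}(s,u,u')}\,du\,du' .$$
By (A.7) and (A.3), $\mathbb E\xi(s)=\kappa_{\mathfrak h}+O(e^{-c(\log N)^2})$.

For centred jointly Gaussian variables $U,U'$, direct computation gives $|\operatorname{Cov}(e^{iU},e^{iU'})|\le|\operatorname{Cov}(U,U')|$. Hence
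$$|\operatorname{Cov}(\xi(s),\xi(s'))|\le C\Lambda^6|s-s'|^{2\mathfrak h-2}\qquad\text{for }|s-s'|\ge4\Lambda,$$
and $|\xi|\le C\Lambda^2$ always. The integral of $\xi$ above thus has standard deviation at most $C\Lambda^3N^{\gamma/\mathfrak h}$. This proves (A.10), and the lemma. ∎

*Proof of Proposition 2.* By Theorem 3.1, $\eta$ has the sign of $\mathfrak h-1/2$. All the drifts involved are bounded uniformly in $N$, so Lemma A.2 gives
$$\operatorname{sign}(\eta)\big(v(\mu+f_N)-v(\mu+g)\big)\ge c|\eta|,\qquad \operatorname{sign}(\eta)\big(v(\mu-g)-v(\mu-f_N)\big)\ge c|\eta| .$$
Add these inequalities and apply Lemma A.3. ∎

*Proof of Theorem 3.2.* Openness follows from the continuity of $v$. Trigonometric polynomials of mean zero are dense in $\mathcal L_0$. If $\mu$ is one of them, then $\mu\pm f_N$ belong to $\mathcal L_0$ and lie within $2\delta$ of $\mu$. For large $N$ their velocities differ, so at least one is non-zero. Since $\delta$ is arbitrary, density follows. ∎

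### A.5 Proof of Theorem 3.3: the loss of subdiffusion

If $\mu$ is a non-zero constant, the result is immediate. We assume that $\mu$ is not constant.

**Step 1: a perturbation of the noise with no net displacement can move the particle.** We claim that there are $L>0$ and $w\in C_c^\infty(0,L)$ such that
$$d=\mathbb E\big[X_L(B+w)-X_L(B)\big]\quad\text{satisfies}\quad|d|\ge8\pi+1.\tag{A.11}$$

Suppose not. Let $Y^w$ solve $\dot Y=\mu(Y+B+w)$ with $Y_0=0$. For $w\in C_c^\infty(0,L)$ we have $X_L(B+w)=Y^w_L+B_L$. Hence
$$|\mathbb EY_L^w-v(\mu)L|\le10\pi+1$$
for all $L$ and all such $w$. By Gronwall's lemma, $Y^w_L$ is Lipschitz in $w\in L^1(0,L)$, so this bound extends to step functions.

Fix $\tau>0$ and $a\in\mathbb R$, and take $L=2m\tau$. Let $w=U_j$ on $[2j\tau,(2j+1)\tau)$, and $w=U_j+a$ on the next interval of length $\tau$. Here the $U_j$ are uniform on $[0,2\pi]$, mutually independent and independent of $B$. At each time $2j\tau$, the variable $Y+B+w$ is uniform modulo $2\pi$ and independent of $B$. Averaging over the $U_j$ gives $\mathbb EY^w_L=m\,W(a)$, where
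$$W(a)=\frac1{2\pi}\mathbb E\int_0^{2\pi}\big[r_1(x)+r_2\big(x+B_\tau+r_1(x)+a\big)\big]\,dx,$$
$$r_j(x)=\varphi_{[(j-1)\tau,j\tau]}(x)-x-(B_{j\tau}-B_{(j-1)\tau}).$$
Letting $m\to\infty$ shows that $W(a)=2\tau v(\mu)$ for every $a$.

Choose $k\ne0$ with $\hat\mu(k)\ne0$. As $\tau\to0$, almost surely $r_j/\tau\to\mu$ uniformly, and $|r_j|/\tau\le\|\mu\|_\infty$. By dominated convergence,
$$\hat W(k)=\mathbb E\Big[\hat r_2(k)\,e^{ikB_\tau}\frac1{2\pi}\int_0^{2\pi}e^{ikx}\big(e^{ikr_1(x)}-1\big)dx\Big]=ik\tau^2|\hat\mu(k)|^2+o(\tau^2).$$
For small $\tau$, this contradicts the constancy of $W$. The claim follows.

**Step 2: sparse copies of the perturbation.** We follow the coupling principle of Chatterjee (2019). Fix $\lambda>0$. For large $t$, put $m=\lfloor t/L\rfloor$ and $p=\lambda/\sqrt m$. Let
$$\tilde B=B+\sum_{j=0}^{m-1}\epsilon_j\,w(\cdot-jL),$$
where the $\epsilon_j$ are independent Bernoulli variables of parameter $p$, independent of $B$.

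Let $G_k$ be the Cameron–Martin inner product of $w$ and $w(\cdot-kL)$. By (A.2), it is a multiple of the Fourier transform at $kL$ of $|\hat w(\xi)|^2|\xi|^{2\mathfrak h+1}$. This function has an integrable second derivative. Hence $G_k=O(k^{-2})$ and $\Gamma=\sum_k|G_k|<\infty$.

Let $Z$ be the density of the law of $\tilde B$ with respect to that of $B$, and let $\epsilon'$ be an independent copy of $\epsilon$. The Cameron–Martin formula gives
$$\mathbb EZ^2=\mathbb E\exp\Big(\sum_{i,j}\epsilon_i\epsilon'_jG_{i-j}\Big)\le\mathbb E\exp\Big(p\,\Gamma e^\Gamma\sum_j\epsilon_j'\Big)\le\exp\Big(mp\big(e^{p\Gamma e^\Gamma}-1\big)\Big).$$
For the first inequality, we integrated over $\epsilon$ and used $e^u-1\le ue^\Gamma$ on $[0,\Gamma]$. Since $mp^2=\lambda^2$, the right-hand side remains bounded as $t\to\infty$.

Put $D=X_t(\tilde B)-X_t(B)$ and $K=\sum_j\epsilon_j$. Cut $[0,t]$ at the endpoints of the $K$ selected blocks, and apply (A.1) to both paths. On an unselected interval, the two values of $A_I$ coincide. On a selected block, their difference has mean $d$ and is bounded by $2L\|\mu\|_\infty$. Therefore
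$$\big|\mathbb E[D\mid\epsilon]-Kd\big|\le8\pi K,\qquad|D|\le CK .$$
By (A.11), $\mathbb E|D|\ge\lambda\sqrt m$, and $\mathbb ED^2\le C\lambda^2m$ for large $m$. The Paley–Zygmund inequality gives $\mathbb P(|D|\ge\lambda\sqrt m/2)\ge c$.

Thus the set of driving paths $\mathcal E=\{|X_t|\ge\lambda\sqrt m/4\}$ has probability at least $c/2$ for $B$ or for $\tilde B$. In the second case, we use $\mathbb P(B\in\mathcal E)\ge\mathbb P(\tilde B\in\mathcal E)^2/\mathbb EZ^2$. Since $\lambda$ is arbitrary and $L$ is fixed, the first assertion follows.

**Step 3: the mean square displacement.** Let $v(\mu)=0$. The upper bound comes from Proposition 1. For $\mathfrak h<1/2$, the lower bound follows from the first assertion.

For $\mathfrak h>1/2$, choose $w$ with $w'\in C_c^\infty$ and $w(s)=s$ on $[0,1]$. The shift $t^{\mathfrak h}w(\cdot/t)$ has norm $\|w\|$ and adds the force $t^{\mathfrak h-1}$ on $[0,t]$. By Lemma A.2 and Proposition 1, it increases $\mathbb EX_t$ by at least $ct^{\mathfrak h}-4\pi$. By the Cameron–Martin formula and the Cauchy–Schwarz inequality, this increase is at most $e^{\|w\|^2/2}(\operatorname{Var}X_t)^{1/2}$. Hence $\operatorname{Var}X_t\ge ct^{2\mathfrak h}$ for large $t$. ∎

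### A.6 Proof of Proposition 3: the behaviour of the test

The drifts are bounded and the increments of fractional Brownian motion are ergodic. Hence $\limsup_n\hat\sigma_n\le C$ almost surely, for a deterministic $C$. The Brownian quantiles of $T_n$ are bounded in $n$, because $T_n$ converges in distribution under the null hypothesis (Briane, Kervrann and Vimond, 2017, Theorem 3.1). Finally, for $i=1,2$,
$$T_n\ge\frac{|X^i_{n\Delta}-X^i_0|}{\hat\sigma_n\sqrt{n\Delta}} .$$
If coordinate $i$ has a non-zero velocity, the right-hand side tends to infinity in probability, by Proposition 1. If $\mu_i\ne0$, the probability that it exceeds any fixed threshold has a positive lower limit, by Theorem 3.3. ∎
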